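# Robust Kronecker Covariance Estimation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The hybrid robust Kronecker model has two unknown covariance factors and one unknown scaling per observation. Its negative-log-likelihood is geodesically convex, yet descent can be very slow. We give data on which the Flip-Flop method, started at the identity, needs exponentially many iterations, and every near optimal estimate has a doubly exponential condition number. Our main result is that the problem can nevertheless be solved in deterministic polynomial time. For arbitrary rational data, the algorithm decides whether the likelihood is bounded. If so, it returns an estimate, in a factored floating point form, whose objective is within $\varepsilon$ of the infimum. The number of bit operations is polynomial in the input length and $\log(1/\varepsilon)$. The result holds for a class of programs that contains both unconstrained geometric programming and operator scaling. It rests on a formula for the smallest dual solution of the weighted noncommutative rank problem, which bounds the bit size of its subspaces independently of the weights.**

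*Index Terms*—**Computational complexity, geodesic convexity, geometric programming, Kronecker models, operator scaling, robust covariance estimation.**

## I. INTRODUCTION

Geodesic convexity (g-convexity) has become the standard explanation for the success of local methods in covariance estimation. Wiesel [1] used it to analyze two maximum likelihood (ML) problems, Tyler's robust estimator [2] and the Kronecker model [3]. He noticed that both impose a product structure, and merged them into the hybrid model

$$\mathbf x_i\sim\mathcal N(\mathbf 0,\,q_i[\mathbf Q_1\otimes\mathbf Q_2]),\qquad i=1,\dots,n, \tag{1}$$

where the scalings $q_i$ and both factors are unknown. The hybrid objective is also g-convex, so it has no spurious local minima. Later works studied existence and uniqueness [4] and iterative algorithms [5]. We ask whether it shares the other main benefit of convexity: can it be minimized to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$?

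For the two parent models the answer is known to be positive. Tyler's problem reduces to a convex program in $\log q_i$, to which the ellipsoid method applies [6], [7]. The Kronecker problem is equivalent to operator scaling [8], [9], and is solved by the geodesic Newton method of [10]. That method depends on the existence of near optimal solutions within polynomial geodesic distance of the identity.

A third factor changes the picture. The general Newton and interior point methods of [11], [12] have running time bounds that are polynomial in the distance to the solution. Franks and Reichenbach [13] showed that this distance can be exponential in problems with three factors, and [14] found a further obstruction for interior point methods. If all the factors are diagonal, one takes logarithms and solves a convex program [15]. The hybrid model has two full factors, and to our knowledge no polynomial time algorithm was known for it.

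Our main result is such an algorithm, for all rational data (Theorem 4). More generally, we solve every program obtained by coupling one operator scaling problem with an unconstrained geometric program whose rational exponents are written in binary (Theorem 3). We also show that the exponential distance of [13] occurs in (1) itself (Theorem 5). An ordinary rational encoding of the estimate may therefore be exponentially long. The algorithm instead returns $\log q_i$, and expresses $\mathbf Q_1^{-1}$ and $\mathbf Q_2^{-1}$ as products of rational matrices and diagonal matrices of powers of two.

The plan is to eliminate both matrix factors, as [1] does for Tyler's problem, and to minimize the remaining convex function of $\log q_i$. The difficulty is to evaluate this function when the $q_i$ are doubly exponentially far apart. To leading order, this is the weighted noncommutative rank problem of Hirai [16]. Its dual solutions are two flags of subspaces, and they provide an excellent preconditioner. However, the flags are needed exactly, because the weights amplify any rounding error. The algorithms of [17], [18] use polynomially many field operations. Over the rationals, [17] obtains the optimal value by reduction modulo primes, which does not provide rational flags.

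We prove that one particular dual solution has flags of polynomial bit size, whatever the weights, and we compute it in polynomial time (Theorem 1). The duality and the idea of processing the weights bit by bit are taken from [16]–[18]. Our formula for the solution is a weighted counterpart of Wong sequences [19], which give bit size bounds in the unweighted case [20]. The block construction in each step is related to that of Oki [21].

Section II formulates the programs and recalls the results that we use. Section III studies the dual solutions. Sections IV and V treat known and unknown scalings, and Section VI adds regularization. Section VII presents the hard example, and Section VIII concludes.

Our notation is as follows. The set of real $p\times p$ positive definite matrices is $\mathbb S_{++}^p$, and $|\mathbf A|$ is the determinant of such a matrix. The unit vectors are $\mathbf e_a$, the all ones vector is $\mathbf 1$, and $\mathbf E_{ab}=\mathbf e_a\mathbf e_b^T$. The average of the elements of $\mathbf z$ is $\bar z$. We write $t^{[\mathbf d]}$ for the diagonal matrix with elements $t^{d_j}$. Time is measured in bit operations, and all algorithms are deterministic. The symbol $\mathrm{poly}$ denotes a quantity bounded by a fixed polynomial in the length of the problem data, and $\mathrm{poly}_\varepsilon$ may also depend polynomially on $\log(1/\varepsilon)$. Neither depends on the weights $\mathbf z$ and $\mathbf c$ introduced below.

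## II. KRONECKER GEOMETRIC PROGRAMS

### A. Problem Formulation

The data are integer $p_1\times p_2$ matrices $\mathbf X_1,\dots,\mathbf X_n$, not all zero. Rational data are handled by clearing denominators. For $\mathbf A\in\mathbb S_{++}^{p_1}$, $\mathbf B\in\mathbb S_{++}^{p_2}$ and $\mathbf z\in\mathbb R^n$, let

$$\sigma(\mathbf A,\mathbf B,\mathbf z)=\sum_{i=1}^n e^{z_i}\,\mathrm{Tr}\{\mathbf A\mathbf X_i\mathbf B\mathbf X_i^T\}, \tag{2}$$

$$f(\mathbf A,\mathbf B,\mathbf z)=\log\sigma(\mathbf A,\mathbf B,\mathbf z)-\frac{\log|\mathbf A|}{p_1}-\frac{\log|\mathbf B|}{p_2},\qquad \Phi(\mathbf z)=\inf_{\mathbf A,\mathbf B}f(\mathbf A,\mathbf B,\mathbf z). \tag{3}$$

The function $f$ is invariant to scaling of $\mathbf A$ or $\mathbf B$. By [1, Lemmas 2 and 3], it is jointly g-convex in $\mathbf A$, $\mathbf B$ and $e^{\mathbf z}$. Hence $\Phi$ is convex. It is either finite everywhere or identically $-\infty$.

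*Definition 1:* A Kronecker geometric program is the problem

$$\inf_{\boldsymbol\zeta\in\mathbb R^m}\Phi(\boldsymbol\Omega\boldsymbol\zeta), \tag{4}$$

where the rational $n\times m$ matrix $\boldsymbol\Omega$ is part of the data.

The case $p_1=p_2=1$ is unconstrained geometric programming, and the case $\boldsymbol\Omega=\mathbf 0$ is operator scaling. In the language of [11], (4) is norm minimization for the product of two special linear groups and a torus.

*Definition 2:* A positive definite matrix is in factored form if it is given as $\mathbf F^T2^{[\mathbf d]}\mathbf G\,2^{[\mathbf d]}\mathbf F$. Here $\mathbf F$ is rational with full column rank, $\mathbf G$ is rational and positive definite, and $\mathbf d$ is an integer vector written in binary.

### B. Known Results

For a subspace $U$, let $X(U)=\sum_i\mathbf X_iU$. The *deficiency* of $U$ is $\dim U-\dim X(U)$, and $U$ is *shrunk* if its deficiency is positive. Deficiency is supermodular. Its maximizers are therefore closed under sums, and there is a largest one.

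*Proposition 1 ([22]):* Let $\mathbf X_i$ be rational $p\times p$ matrices, and let $\mathbf R_i$ be $p\times p$ matrices of distinct indeterminates. The polynomial $\det(\sum_i\mathbf X_i\otimes\mathbf R_i)$ is nonzero if and only if there is no shrunk subspace in $\mathbb Q^p$.

*Proposition 2 ([20], [23]):* For rational matrices, the largest subspace of maximum deficiency can be computed in polynomial time.

The statement in [20] concerns the smallest such subspace. The two versions are exchanged by transposition and orthogonal complements, and rectangular matrices can be padded with zeros.

*Proposition 3 ([10, Theorem M1]):* Let $\mathbf X_i$ be rational square matrices with no shrunk subspace. A rational positive definite $\mathbf B$ that minimizes $\log|\sum_i\mathbf X_i\mathbf B\mathbf X_i^T|-\log|\mathbf B|$ up to $\varepsilon$ can be computed in time $\mathrm{poly}_\varepsilon$.

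The result in [10] allows Hermitian $\mathbf B$. The geodesic midpoint of $\mathbf B$ and its complex conjugate is real, and is no worse by g-convexity. For a fixed $\mathbf B$, the function $f(\mathbf A,\mathbf B,\mathbf 0)$ is minimized by $\mathbf A=(\sum_i\mathbf X_i\mathbf B\mathbf X_i^T)^{-1}$.

*Proposition 4 ([24, Theorem 4.3.13]):* Suppose that a convex function on $\mathbb R^m$ can be evaluated at rational points to accuracy $2^{-b}$, in time polynomial in $b$ and the input length. Then it can be minimized up to $\varepsilon$ over $[-\rho,\rho]^m$ in time polynomial in the input length, $m$, $\log\rho$ and $\log(1/\varepsilon)$.

### C. Reduction to Square Data

*Lemma 1:* Let $p=p_1p_2$. Let $f'$ be the function (3) for the $p\times p$ matrices $\mathbf X_i\otimes\mathbf E_{ab}$, where $\mathbf E_{ab}$ ranges over the $p_2\times p_1$ matrix units and $\mathbf X_i\otimes\mathbf E_{ab}$ has weight $z_i$. For $\mathbf A',\mathbf B'\in\mathbb S_{++}^p$ define

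$$\mathbf A=\frac1{p_2}\sum_{a=1}^{p_2}(\mathbf I\otimes\mathbf e_a)^T\mathbf A'(\mathbf I\otimes\mathbf e_a),\qquad \mathbf B=\frac1{p_1}\sum_{b=1}^{p_1}(\mathbf I\otimes\mathbf e_b)^T\mathbf B'(\mathbf I\otimes\mathbf e_b). \tag{5}$$

Then $f(\mathbf A,\mathbf B,\mathbf z)\le f'(\mathbf A',\mathbf B',\mathbf z)-\log p$, with equality if $\mathbf A'=\mathbf A\otimes\mathbf I$ and $\mathbf B'=\mathbf B\otimes\mathbf I$.

*Proof:* Summation over $a,b$ gives $\sigma'(\mathbf A',\mathbf B',\mathbf z)=p\,\sigma(\mathbf A,\mathbf B,\mathbf z)$. Concavity of the log determinant and Fischer's inequality give $p_2\log|\mathbf A|\ge\log|\mathbf A'|$ and $p_1\log|\mathbf B|\ge\log|\mathbf B'|$. Both are equalities for the stated products. ∎

The map (5) preserves factored forms: stack the matrices $\mathbf F(\mathbf I\otimes\mathbf e_a)$, and repeat $\mathbf G/p_2$ and $2^{[\mathbf d]}$ along a block diagonal. It therefore suffices to treat square data.

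Suppose that square data have a shrunk subspace $U$. Let $\mathbf B$ equal $t$ on $U$, let $\mathbf A$ equal $1/t$ on $X(U)$, and let both be the identity on the orthogonal complements. As $t\to\infty$, $\sigma$ stays bounded and $f\to-\infty$. Proposition 2 detects this case. In Sections III and IV we assume that the data are $p\times p$ and have no shrunk subspace.

## III. OPTIMAL FILTRATIONS

### A. Duality

With $\mathbf R_i$ as in Proposition 1, define

$$\mathbf M=\sum_{i=1}^n\mathbf X_i\otimes\mathbf R_i,\qquad D=\det\mathbf M. \tag{6}$$

The polynomial $D$ is nonzero, has integer coefficients, and is homogeneous of degree $p^2$. For $\mathbf c\in\mathbb R^n$, let $\deg_{\mathbf c}$ be the degree when every element of $\mathbf R_i$ has weight $c_i$. The degree of a quotient is the difference of the degrees, the degree of a vector is the maximum over its elements, and $\deg_{\mathbf c}0=-\infty$. Put

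$$\tau(\mathbf c)=\frac1p\deg_{\mathbf c}D. \tag{7}$$

In the rest of this section, $\mathbf c$ is an integer vector.

*Definition 3:* A filtration is a function on $\mathbb Q^p$ of the form

$$\nu\Big(\sum_j\lambda_j\mathbf s_j\Big)=\max\{\beta_j:\lambda_j\ne0\},\qquad\nu(\mathbf 0)=-\infty.$$

The basis $\mathbf s_1,\dots,\mathbf s_p$ is called adapted, the integers $\beta_j$ are the levels, and $\mathrm{vol}\,\nu=\sum_j\beta_j$.

Equivalently, a filtration is an increasing chain of subspaces $\{\nu\le s\}$, $s\in\mathbb Z$, which runs from $0$ to $\mathbb Q^p$. We store its distinct subspaces together with their levels. Comparisons between filtrations refer to nonzero vectors. If $\nu\le\nu'$, then

$$\mathrm{vol}\,\nu'-\mathrm{vol}\,\nu=\sum_s\dim\big(\{\nu\le s\}/\{\nu'\le s\}\big). \tag{8}$$

*Definition 4:* A pair of filtrations $(\mu,\nu)$ is feasible if $\nu(\mathbf X_i\mathbf v)+c_i\le\mu(\mathbf v)$ for all $i$ and $\mathbf v$. Its cost is $\mathrm{vol}\,\mu-\mathrm{vol}\,\nu$. A feasible pair of minimum cost is optimal.

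The $\mathbf X_i$ have no common kernel, since it would be shrunk. Hence

$$\mu[\nu](\mathbf v)=\max_i\{\nu(\mathbf X_i\mathbf v)+c_i\} \tag{9}$$

is a filtration, and it is the smallest feasible partner of $\nu$.

Let the columns of $\mathbf T$ and $\mathbf S$ be adapted to $\mu$ and $\nu$, with levels $\alpha_k$ and $\beta_j$, and let $\tilde{\mathbf X}_i=\mathbf S^{-1}\mathbf X_i\mathbf T$. Feasibility means that

$$[\tilde{\mathbf X}_i]_{jk}\neq0\ \Longrightarrow\ \beta_j+c_i\le\alpha_k. \tag{10}$$

The *leading matrices* $\bar{\mathbf X}_i$ keep the elements with $\beta_j+c_i=\alpha_k$ and are zero elsewhere. They satisfy

$$\bar{\mathbf X}_i\,2^{[\boldsymbol\alpha]}=2^{c_i}\,2^{[\boldsymbol\beta]}\bar{\mathbf X}_i. \tag{11}$$

We call $U$ *graded* if $2^{[\boldsymbol\alpha]}U=U$, that is, if it has a basis of vectors each supported on a single level.

The next two lemmas restate the duality of [16]–[18]. We include the proofs to fix the conventions.

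*Lemma 2:* Let $(\mu,\nu)$ be feasible, let $U$ be graded, and let $W=\bar X(U)$. There is a feasible pair obtained by decreasing by one exactly $\dim U$ levels of $\mu$ and $\dim W$ levels of $\nu$. The latter are levels that occur in the support of $W$.

*Proof:* By (11), $W$ is graded with respect to $\boldsymbol\beta$. Change the adapted bases within each level so that $U$ and $W$ become coordinate subspaces, and decrease the levels of their coordinates. Condition (10) can fail only if $\alpha_k$ was decreased, $\beta_j$ was not, and $[\bar{\mathbf X}_i]_{jk}\ne0$. This contradicts $\bar{\mathbf X}_iU\subseteq W$. ∎

*Lemma 3:* The minimum cost is $\tau(\mathbf c)$. A feasible pair is optimal if and only if its leading matrices have no shrunk subspace.

*Proof:* Let $\tilde{\mathbf M}=\sum_i\tilde{\mathbf X}_i\otimes\mathbf R_i$, whose determinant is a nonzero constant times $D$. By (10), the elements of its block $(j,k)$ have degree at most $\alpha_k-\beta_j$. Thus $\deg_{\mathbf c}D$ is at most $p$ times the cost. The part of $\det\tilde{\mathbf M}$ of exactly that degree is $\det(\sum_i\bar{\mathbf X}_i\otimes\mathbf R_i)$. By Proposition 1, the cost is at least $\tau(\mathbf c)$, with equality precisely when the leading matrices have no shrunk subspace.

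Suitable constant filtrations are feasible, and costs are integers, so an optimal pair exists. For its leading matrices, (11) shows that multiplication by $2^{[\boldsymbol\alpha]}$ preserves deficiency. The largest maximizer is therefore graded. If its deficiency were positive, Lemma 2 would reduce the cost. ∎

### B. The Smallest Optimal Filtration

Optimal pairs are not unique, and their subspaces can have arbitrarily large bit size. We now single out one pair by a formula. A *letter* is a matrix of rational functions

$$\mathbf Z=(\mathbf X_i\otimes\mathbf E_{ab})\mathbf M^{-1},\qquad 1\le a,b\le p, \tag{12}$$

and its weight is $c_i$. A *word* $\mathbf W$ is a product of $\ell$ letters, with $0\le\ell\le p^2$. Its weight $c(\mathbf W)$ is the sum of the weights of these letters. Define

$$\nu_{\mathbf c}(\mathbf v)=\max_{\mathbf W}\big\{c(\mathbf W)+\deg_{\mathbf c}\big(\mathbf W(\mathbf v\otimes\mathbf e_1)\big)\big\}. \tag{13}$$

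*Lemma 4:* The function $\nu_{\mathbf c}$ is a nonnegative filtration, and it forms an optimal pair with $\mu_{\mathbf c}=\mu[\nu_{\mathbf c}]$. Every optimal pair $(\mu,\nu)$ with $\nu\ge0$ satisfies $\nu\ge\nu_{\mathbf c}$.

*Proof:* Let $(\mu,\nu)$ be optimal with $\nu\ge0$. In adapted coordinates, $\mathbf v$ becomes $\tilde{\mathbf v}=\mathbf S^{-1}\mathbf v$ and a letter becomes $\tilde{\mathbf Z}=(\tilde{\mathbf X}_i\otimes\mathbf E_{ab})\tilde{\mathbf M}^{-1}$. This constant change of coordinates does not affect the degree of a vector.

By optimality, $\det\tilde{\mathbf M}$ has degree $p(\sum_k\alpha_k-\sum_j\beta_j)$. Cramer's rule then shows that block $(k,j)$ of $\tilde{\mathbf M}^{-1}$ has degree at most $\beta_j-\alpha_k$. By (10), block $(j',j)$ of $\tilde{\mathbf Z}$ has degree at most $\beta_j-\beta_{j'}-c_i$. The same block of a word $\tilde{\mathbf W}$ therefore has degree at most $\beta_j-\beta_{j'}-c(\mathbf W)$. Since $\beta_{j'}\ge0$, every term in (13) is at most $\nu(\mathbf v)$. This proves $\nu\ge\nu_{\mathbf c}$.

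Adding the same integer to $\mu$ and $\nu$ preserves optimality, so optimal pairs with $\nu\ge0$ exist. Choose one with the least $\mathrm{vol}\,\nu$. It remains to show that $\nu\le\nu_{\mathbf c}$ for this pair.

By Lemma 3 and Proposition 1, there are rational matrices $\mathbf R_i^0$ for which $\bar{\mathbf M}=\sum_i\bar{\mathbf X}_i\otimes\mathbf R_i^0$ is invertible. Substitute $\mathbf R_i=t^{c_i}\mathbf R_i^0$. As $t\to\infty$,

$$t^{c_i}\,t^{[\boldsymbol\beta]}\tilde{\mathbf X}_i\,t^{[-\boldsymbol\alpha]}\to\bar{\mathbf X}_i,\qquad (t^{[\boldsymbol\beta]}\otimes\mathbf I)\,\tilde{\mathbf M}\,(t^{[-\boldsymbol\alpha]}\otimes\mathbf I)\to\bar{\mathbf M}. \tag{14}$$

In particular, the degree of $D$ in $t$ equals $\deg_{\mathbf c}D$. For any other polynomial, the degree in $t$ is at most $\deg_{\mathbf c}$. A word is a polynomial matrix divided by a power of $D$, so the substitution cannot increase the degrees in (13).

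Fix $\mathbf v\ne\mathbf 0$, and let $\bar{\mathbf v}\neq\mathbf 0$ be the part of $\tilde{\mathbf v}$ on the level $\nu(\mathbf v)$. Let $\bar{\mathbf W}$ be the word $\mathbf W$ with its letters replaced by $(\bar{\mathbf X}_i\otimes\mathbf E_{ab})\bar{\mathbf M}^{-1}$. By (14),

$$t^{\,c(\mathbf W)-\nu(\mathbf v)}\,(t^{[\boldsymbol\beta]}\otimes\mathbf I)\,\tilde{\mathbf W}(\tilde{\mathbf v}\otimes\mathbf e_1)\to\bar{\mathbf W}(\bar{\mathbf v}\otimes\mathbf e_1). \tag{15}$$

If one of these limits has a nonzero element on the level $\beta_j=0$, then the corresponding term in (13) is at least $\nu(\mathbf v)$, as required.

Suppose instead that the span $\mathcal W$ of all the limits is supported on positive levels. The empty word shows that $\mathcal W\ne0$. The span obtained from words of length at most $\ell$ grows strictly with $\ell$ until it is invariant under the barred letters. The ambient dimension is $p^2$, so $\mathcal W$ is invariant. Write each vector of $\bar{\mathbf M}^{-1}\mathcal W$ as $\sum_b\mathbf u_b\otimes\mathbf e_b$, and let $U$ be the span of all the $\mathbf u_b$. The matrix $\bar{\mathbf X}_i\otimes\mathbf E_{ab}$ maps such a vector to $\bar{\mathbf X}_i\mathbf u_b\otimes\mathbf e_a$. Consequently,

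$$\bar X(U)\otimes\mathbb Q^p\subseteq\mathcal W,\qquad\bar{\mathbf M}^{-1}\mathcal W\subseteq U\otimes\mathbb Q^p. \tag{16}$$

Hence $U\ne0$ and $\dim\bar X(U)\le\dim U$. By Lemma 3, $U$ has the maximum deficiency, which is zero. Its image is supported on positive levels.

The subspaces with these two properties are closed under sums and, by (11), under multiplication by $2^{[\boldsymbol\alpha]}$. The largest one is therefore nonzero and graded. Applying Lemma 2 to it keeps the cost, keeps $\nu\ge0$, and reduces $\mathrm{vol}\,\nu$. This is a contradiction, so $\nu=\nu_{\mathbf c}$. Finally, replacing $\mu$ by $\mu[\nu]$ cannot increase the cost. ∎

Formula (13) has exponentially many terms, and we never evaluate it. We use only the following two consequences.

*Lemma 5:*

(a) We have $\nu_{\mathbf 0}=0$, $\nu_{2\mathbf c}=2\nu_{\mathbf c}$, and $|\nu_{\mathbf c}-\nu_{\mathbf c'}|\le2p^4\|\mathbf c-\mathbf c'\|_\infty$.

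(b) The reduced echelon bases of the subspaces $\{\nu_{\mathbf c}\le s\}$ and $\{\mu_{\mathbf c}\le s\}$ have bit size $\mathrm{poly}$, independently of $\mathbf c$ and $s$.

*Proof:* For a word of length $\ell$, write

$$\mathbf W(\mathbf v\otimes\mathbf e_1)=\mathbf P\mathbf v/D^\ell. \tag{17}$$

The elements of $\mathbf P$ are integer polynomials, homogeneous of degree $\ell(p^2-1)$, and they do not depend on $\mathbf c$. For a nonzero polynomial of total degree $d$, the function $\mathbf c\mapsto\deg_{\mathbf c}$ is positively homogeneous and $d$-Lipschitz in the maximum norm. Each finite term in (13) is thus positively homogeneous, with Lipschitz constant at most $\ell+\ell(p^2-1)+\ell p^2\le2p^4$. This proves (a).

For (b), note that $\nu_{\mathbf c}(\mathbf v)\le s$ holds if and only if, for every word, $\mathbf P\mathbf v$ has no monomial of degree above $s-c(\mathbf W)+\ell\deg_{\mathbf c}D$. This is a system of linear equations in $\mathbf v$, whose coefficients are coefficients of the matrices $\mathbf P$. The weights only select which equations appear.

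Let $H$ be the largest absolute value in the data. The sum of the absolute coefficients of a polynomial is submultiplicative. It is at most $nH$ for an element of $\mathbf M$, at most $(p^2nH)^{p^2}$ for an element of $D\mathbf Z$, and at most $(p^2nH)^{2p^4}$ for an element of $\mathbf P$. At most $p$ of the equations are independent. Hence $\{\nu_{\mathbf c}\le s\}$ is the kernel of an integer matrix of bit size $\mathrm{poly}$. By (9), the same holds for $\{\mu_{\mathbf c}\le s\}$, with the equations multiplied by the $\mathbf X_i$. Cramer's rule now bounds the echelon bases. ∎

### C. Computation

*Theorem 1:* For square integer data with no shrunk subspace, the optimal pair $(\mu_{\mathbf c},\nu_{\mathbf c})$ can be computed in time polynomial in the binary lengths of the data and of $\mathbf c$. The output includes adapted bases of bit size $\mathrm{poly}$, independently of $\mathbf c$.

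*Proof:* Let $\mathbf c'$ be $\mathbf c/2$ rounded towards zero. Repeated halving reaches $\mathbf 0$ in logarithmically many steps, so it suffices to compute $\nu_{\mathbf c}$ from $\nu_{\mathbf c'}$. With $\Delta=2p^4$, define

$$\nu^+=2\nu_{\mathbf c'}+\Delta,\qquad\nu^-=\max\{2\nu_{\mathbf c'}-\Delta,\,0\},\qquad\mu^\pm=\mu[\nu^\pm], \tag{18}$$

where (9) uses the weights $\mathbf c$. Lemma 5(a) gives $\nu^-\le\nu_{\mathbf c}\le\nu^+\le\nu^-+2\Delta$. By (9), the same inequalities hold for $\mu$. Consider the spaces

$$\mathcal E=\bigoplus_s\mathcal E_s,\quad\mathcal E_s=\frac{\{\mu^-\le s\}}{\{\mu^+\le s\}},\qquad\mathcal F=\bigoplus_s\mathcal F_s,\quad\mathcal F_s=\frac{\{\nu^-\le s\}}{\{\nu^+\le s\}}. \tag{19}$$

By (8), each has dimension at most $2\Delta p$. A summand is nonzero only if $s$ is within $2\Delta$ of a level of $\mu^-$ or $\nu^-$, so the nonzero summands can be listed. Whenever $s'\ge s-c_i$, the matrix $\mathbf X_i$ induces a map $\mathcal E_s\to\mathcal F_{s'}$. Extend each such map by zero to a map $\mathcal E\to\mathcal F$. This gives polynomially many nonzero maps. We claim that their largest subspace of maximum deficiency, and its image, are

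$$\mathcal U^*=\bigoplus_s\frac{\{\mu_{\mathbf c}\le s\}}{\{\mu^+\le s\}},\qquad\mathcal V^*=\bigoplus_s\frac{\{\nu_{\mathbf c}\le s\}}{\{\nu^+\le s\}}. \tag{20}$$

Take any subspace $\mathcal U\subseteq\mathcal E$. Let $U_s\subseteq\{\mu^-\le s\}$ be the preimage of its projection on $\mathcal E_s$. The image of $\mathcal U$ is $\bigoplus_{s'}V_{s'}/\{\nu^+\le s'\}$, where

$$V_{s'}=\{\nu^+\le s'\}+\sum_i\sum_{s\le s'+c_i}\mathbf X_iU_s. \tag{21}$$

These subspaces increase with $s'$ and lie in $\{\nu^-\le s'\}$. They define a filtration $\nu$ with $\nu^-\le\nu\le\nu^+$, and $U_s\subseteq\{\mu[\nu]\le s\}$. By (8) and Lemma 3, the deficiency of $\mathcal U$ is at most

$$\mathrm{cost}(\mu^+,\nu^+)-\mathrm{cost}(\mu[\nu],\nu)\le\mathrm{cost}(\mu^+,\nu^+)-\tau(\mathbf c). \tag{22}$$

The image of $\mathcal U^*$ lies in $\mathcal V^*$, and $\dim\mathcal U^*-\dim\mathcal V^*$ equals the right side of (22). Thus $\mathcal U^*$ is a maximizer and its image is $\mathcal V^*$. If $\mathcal U$ is any maximizer, then $(\mu[\nu],\nu)$ is optimal and $\nu\ge0$. Lemma 4 gives $\nu\ge\nu_{\mathbf c}$, so $\mu[\nu]\ge\mu_{\mathbf c}$ and $\mathcal U\subseteq\mathcal U^*$. This proves the claim.

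One application of Proposition 2 therefore yields $\mu_{\mathbf c}$ and $\nu_{\mathbf c}$. We rewrite their subspaces in reduced echelon form after each step. By Lemma 5(b), the bit sizes do not accumulate. Adapted bases are selected greedily from these echelon bases. ∎

## IV. KRONECKER MODEL WITH KNOWN SCALINGS

We now use the filtrations as a preconditioner. Given $\mathbf z$, choose an integer vector $\mathbf c$ with $\|\mathbf z-\mathbf c\log4\|_\infty\le1$. Take $\mathbf S,\mathbf T,\boldsymbol\alpha,\boldsymbol\beta$ from Theorem 1, and define

$$\mathbf K_1=2^{[\boldsymbol\beta]}\mathbf S^{-1},\qquad\mathbf K_2=\mathbf T\,2^{[-\boldsymbol\alpha]},\qquad\mathbf Y_i=e^{z_i/2}\,\mathbf K_1\mathbf X_i\mathbf K_2. \tag{23}$$

The elements of the new data are

$$[\mathbf Y_i]_{jk}=e^{(z_i-c_i\log4)/2}\;2^{\beta_j+c_i-\alpha_k}\;[\tilde{\mathbf X}_i]_{jk}. \tag{24}$$

By (10), they are bounded by $2^{\mathrm{poly}}$. Let $g(\mathbf A',\mathbf B')=\sum_i\mathrm{Tr}\{\mathbf A'\mathbf Y_i\mathbf B'\mathbf Y_i^T\}$, and let $\kappa$ be its infimum over matrices of unit determinant. The change of variables

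$$\mathbf A=\mathbf K_1^T\mathbf A'\mathbf K_1,\qquad\mathbf B=\mathbf K_2\mathbf B'\mathbf K_2^T \tag{25}$$

gives $\sigma(\mathbf A,\mathbf B,\mathbf z)=g(\mathbf A',\mathbf B')$ and shifts the log determinants by constants. Since the cost is $\tau(\mathbf c)$,

$$\Phi(\mathbf z)=\log\kappa+\eta,\qquad\eta=\frac{\log4}{p}\,\tau(\mathbf c)+\frac1p\log\frac{(\det\mathbf S)^2}{(\det\mathbf T)^2}. \tag{26}$$

*Lemma 6:* There is a bound $C=\mathrm{poly}$ such that, for every $\mathbf z$,

$$\frac{\tau(\mathbf z)}p-\log n\le\Phi(\mathbf z)\le\frac{\tau(\mathbf z)}p+C,\qquad e^{-C}\le\kappa\le\sum_i\|\mathbf Y_i\|_F^2\le e^{C}. \tag{27}$$

*Proof:* Give the elements of $\mathbf R_i$ the modulus $e^{z_i/2}$ and independent uniform phases. Since $D$ has integer coefficients, Parseval's identity shows that $|D|^2\ge e^{p\tau(\mathbf z)}$ for some choice of phases. If $|\mathbf A|=|\mathbf B|=1$, the matrix $\mathbf J=\sum_i\mathbf A^{1/2}\mathbf X_i\mathbf B^{1/2}\otimes\mathbf R_i$ has determinant $D$. The arithmetic-geometric mean and Cauchy–Schwarz inequalities yield

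$$e^{\tau(\mathbf z)/p}\le|D|^{2/p^2}\le\frac{\|\mathbf J\|_F^2}{p^2}\le n\,\sigma(\mathbf A,\mathbf B,\mathbf z).$$

This is the first inequality in (27). The function $\tau/p$ is positively homogeneous and 1-Lipschitz in the maximum norm, so $|\eta-\tau(\mathbf z)/p|\le\mathrm{poly}$. Also, $\kappa\le g(\mathbf I,\mathbf I)\le2^{\mathrm{poly}}$ by (24). The other inequalities follow from (26). ∎

*Theorem 2:* Suppose that the square data have no shrunk subspace. Given a rational $\mathbf z$, one can compute $\Phi(\mathbf z)$ up to $\varepsilon$, together with $\mathbf A,\mathbf B$ in factored form such that

$$f(\mathbf A,\mathbf B,\mathbf z)\le\Phi(\mathbf z)+\varepsilon,\qquad|\sigma(\mathbf A,\mathbf B,\mathbf z)-1|\le\varepsilon. \tag{28}$$

The time is polynomial in the length of the data, the binary length of $\mathbf z$, and $\log(1/\varepsilon)$.

*Proof:* We may assume $\varepsilon\le1/4$, and it suffices to achieve errors $O(\varepsilon)$. The elements in (24) may be doubly exponentially small, so we must justify rounding them.

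Take a unit determinant pair with $g\le(1+\varepsilon)\kappa$. Keep its orthogonal eigenvector matrices $\mathbf U,\mathbf V$, and replace its eigenvalues by $e^{x_j-\bar x}$ and $e^{y_k-\bar y}$. Then $g$ becomes

$$\sum_{j,k}a_{jk}\,e^{x_j-\bar x+y_k-\bar y},\qquad a_{jk}=\sum_i[\mathbf U^T\mathbf Y_i\mathbf V]_{jk}^2. \tag{29}$$

Its infimum lies in $[\kappa,(1+\varepsilon)\kappa]$, and $\sum a_{jk}\le e^C$. By (27) and Lemmas 7 and 8(b) in the Appendix, there is a unit determinant pair with

$$g\le(1+\varepsilon)^2\kappa,\qquad\mathrm{Tr}\{\mathbf A'\}\mathrm{Tr}\{\mathbf B'\}\le e^\Lambda,\qquad\Lambda=\mathrm{poly}_\varepsilon. \tag{30}$$

Let $\delta$ be the largest power of two with $\delta^2e^\Lambda\le\varepsilon e^{-C}$, and put $g_\delta=g+\delta^2\,\mathrm{Tr}\{\mathbf A'\}\mathrm{Tr}\{\mathbf B'\}$. By (30), the infimum of $g_\delta$ over unit determinants is at most $(1+4\varepsilon)\kappa$.

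Using (24), compute rational matrices $\hat{\mathbf Y}_i$ of bit size $\mathrm{poly}_\varepsilon$ with $\sum_i\|\mathbf Y_i-\hat{\mathbf Y}_i\|_F^2\le\varepsilon^2\delta^2$. Let $\hat g_\delta$ be $g_\delta$ with these matrices in place of the $\mathbf Y_i$. The triangle inequality gives, for all $\mathbf A',\mathbf B'$,

$$\big|\sqrt{\hat g_\delta}-\sqrt{g_\delta}\big|\le\varepsilon\delta\sqrt{\mathrm{Tr}\{\mathbf A'\}\mathrm{Tr}\{\mathbf B'\}}\le\varepsilon\sqrt{g_\delta}. \tag{31}$$

The function $\hat g_\delta$ is the unweighted objective (2) for the matrices $\hat{\mathbf Y}_i$ together with all the $\delta\mathbf E_{jk}$. These have no shrunk subspace. Proposition 3 provides rational $\mathbf A',\mathbf B'$ whose unit determinant multiples minimize $\hat g_\delta$ up to a factor $1+\varepsilon$. By (31) and $g\le g_\delta$, these multiples satisfy $g\le(1+O(\varepsilon))\kappa$.

Their value of $\hat g_\delta$ approximates $\kappa$ to relative error $O(\varepsilon)$, so (26) gives $\Phi(\mathbf z)$. Formula (25) gives the factored forms. Finally, $g(\mathbf A',\mathbf B')$ is at least $\kappa(|\mathbf A'||\mathbf B'|)^{1/p}$, so it can be computed to relative accuracy $\varepsilon$ from (24). Dividing $\mathbf A'$ by this rational approximation gives the second condition in (28). ∎

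## V. HYBRID ROBUST KRONECKER MODEL

We first solve the general program.

*Theorem 3:* For any rational $\mathbf X_i$ and $\boldsymbol\Omega$, one can decide in time $\mathrm{poly}$ whether the infimum (4) is finite. If it is, one can compute in time $\mathrm{poly}_\varepsilon$ its value up to $\varepsilon$, a rational $\boldsymbol\zeta$, and $\mathbf A,\mathbf B$ in factored form such that $f(\mathbf A,\mathbf B,\boldsymbol\Omega\boldsymbol\zeta)$ is within $\varepsilon$ of the infimum.

*Proof:* By Section II-C, we may assume that the data are square and have no shrunk subspace. Theorem 2 evaluates the convex function $\Phi(\boldsymbol\Omega\boldsymbol\zeta)$. Proposition 4 therefore minimizes it in polynomial time over any box of radius $2^{\mathrm{poly}_\varepsilon}$. We show that such boxes suffice.

By (7), $\tau(\boldsymbol\Omega\boldsymbol\zeta)/p$ is the support function of a polytope $\mathcal P$. This polytope is the convex hull of the points $\boldsymbol\Omega^T\mathbf d/p^2$, where $\mathbf d$ lists the degrees in $\mathbf R_1,\dots,\mathbf R_n$ of a monomial of $D$. If $\mathbf 0\in\mathcal P$, then (27) gives $\Phi(\boldsymbol\Omega\boldsymbol\zeta)\ge-\log n$ everywhere. Otherwise, Lemma 8(a) shows that $\mathcal P$ is at distance at least $\gamma=2^{-\mathrm{poly}}$ from the origin. There is then a unit vector $\mathbf u$ with

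$$\Phi(t\,\boldsymbol\Omega\mathbf u)\le C-\gamma t,\qquad t\ge0. \tag{32}$$

In this case the infimum is $-\infty$, and the box of radius $(C+\log n+3)/\gamma$ contains a value at most $-\log n-3$. Minimization over this box to accuracy one distinguishes the two cases.

Suppose that the infimum is finite, and take any point within $\varepsilon$ of it. As in (29), keep the eigenvectors $\mathbf U,\mathbf V$ of its two matrices and vary their eigenvalues and $\boldsymbol\zeta$. The function $e^f$ becomes

$$\sum_{i,j,k}[\mathbf U^T\mathbf X_i\mathbf V]_{jk}^2\exp\big(x_j-\bar x+y_k-\bar y+[\boldsymbol\Omega\boldsymbol\zeta]_i\big). \tag{33}$$

Its coefficients sum to $\sum_i\|\mathbf X_i\|_F^2$, its infimum is at least $1/n$, and its exponents are rational of bit size $\mathrm{poly}$. Lemmas 7 and 8(a) give a point within $2\varepsilon$ of the infimum (4) with $\|\boldsymbol\zeta\|_2\le2^{\mathrm{poly}}(1+\log(1/\varepsilon))$. We minimize over a box of this radius and apply Theorem 2 at the resulting point. Dividing $\varepsilon$ by a constant at the outset gives the stated accuracy. ∎

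We return to (1). Write $\mathbf x_i=\mathrm{vec}(\mathbf X_i^T)$ and $N=np_1p_2$. The objective of [1, eq. (36)] is

$$L(\mathbf q,\mathbf Q_1,\mathbf Q_2)=\sum_{i=1}^n\Big[\mathbf x_i^T(q_i\,\mathbf Q_1\otimes\mathbf Q_2)^{-1}\mathbf x_i+\log|q_i\,\mathbf Q_1\otimes\mathbf Q_2|\Big]. \tag{34}$$

*Theorem 4:* For any rational observations, one can decide in time $\mathrm{poly}$ whether $L$ is bounded below. If it is, one can compute in time $\mathrm{poly}_\varepsilon$ the value $\inf L$ up to $\varepsilon$, and an estimate with $L\le\inf L+\varepsilon$. The estimate consists of rational numbers $\log q_i$, and of $\mathbf Q_1^{-1}$ and $\mathbf Q_2^{-1}$ in factored form.

*Proof:* With $z_i=-\log q_i$, $\mathbf A=\mathbf Q_1^{-1}$ and $\mathbf B=\mathbf Q_2^{-1}$,

$$L=\sigma-N\log\sigma+N\,[f(\mathbf A,\mathbf B,\mathbf z)-\bar z]. \tag{35}$$

Scaling $\mathbf A$ changes $\sigma$ but not $f$, and the best value is $\sigma=N$. Hence

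$$\inf_{\mathbf Q_1,\mathbf Q_2}L=N-N\log N+N\,[\Phi(\mathbf z)-\bar z]. \tag{36}$$

Moreover, $\Phi(\mathbf z)-\bar z=\Phi(\boldsymbol\Omega\mathbf z)$ for $\boldsymbol\Omega=\mathbf I-\mathbf 1\mathbf 1^T/n$. Apply Theorem 3 with accuracy $\varepsilon/(2N)$ and take $\mathbf z=\boldsymbol\Omega\boldsymbol\zeta$. By (28), the value of $\sigma$ at the output is known to the same relative accuracy, so a rational scaling of $\mathbf A$ brings it close enough to $N$. ∎

The same proof covers multi-way models with two full factors and any number of additional diagonal factors. Each observation is cut into $p_1\times p_2$ slices, and the log weight of each slice is linear in the logarithms of the diagonal parameters.

## VI. G-CONVEX REGULARIZATION

The scalar and smoothness penalties of [1, Section VI], such as $\sum_i|z_i|$ and $\sum_i(z_i-z_{i-1})^2$, are convex in $\mathbf z$.

*Corollary 1:* Suppose that $\Phi$ is finite, and let $h(\mathbf z)$ be a convex function that can be evaluated as in Proposition 4. Then $L+h$ can be minimized up to $\varepsilon$, subject to $\|\mathbf z\|_\infty\le\rho$, in time polynomial in the input length, $\log\rho$ and $\log(1/\varepsilon)$.

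*Proof:* Add $h$ to (36), and combine Lemma 1, Theorem 2 and Proposition 4. ∎

Matrix penalties can be absorbed into the data.

*Corollary 2:* Let $I_1,\dots,I_m$ partition $\{1,\dots,n\}$, and let $\theta_1,\dots,\theta_m$ be positive rationals written in binary. The conclusions of Theorem 3 hold, up to scaling of $\mathbf A$ and $\mathbf B$, for

$$\inf_{|\mathbf A|=|\mathbf B|=1}\ \sum_{r=1}^m\theta_r\log\sum_{i\in I_r}\mathrm{Tr}\{\mathbf A\mathbf X_i\mathbf B\mathbf X_i^T\}. \tag{37}$$

*Proof:* Normalize so that $\sum_r\theta_r=1$, and set $z_i=\zeta_r-\boldsymbol\theta^T\boldsymbol\zeta$ for $i\in I_r$. By the weighted arithmetic-geometric mean inequality, the infimum of $\log\sigma$ over $\boldsymbol\zeta$ is the objective in (37) minus $\sum_r\theta_r\log\theta_r$. ∎

With singleton groups and equal weights, (37) is the hybrid objective concentrated with respect to $\mathbf q$. Now let $\mathbf Q=\mathbf Q_1\otimes\mathbf Q_2$ have unit determinant. Adding all the $\mathbf E_{jk}$ as one group gives the penalty $\log\mathrm{Tr}\{\mathbf Q^{-1}\}$ of [1]. Adding them as singletons gives $\log\prod_j[\mathbf Q^{-1}]_{jj}$.

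Corollary 2 also computes $\inf_{|\mathbf Q|=1}\sum_r\theta_r\log|\mathbf H_r\mathbf Q\mathbf H_r^T|$ when each rational $\mathbf H_r$ has two independent rows $\mathbf a_r^T,\mathbf b_r^T$. Indeed, $\mathbf X_r=\mathbf a_r\mathbf b_r^T-\mathbf b_r\mathbf a_r^T$ satisfies $\mathrm{Tr}\{\mathbf Q\mathbf X_r\mathbf Q\mathbf X_r^T\}=2|\mathbf H_r\mathbf Q\mathbf H_r^T|$. For these data, (37) is symmetric in $\mathbf A$ and $\mathbf B$, so g-convexity allows us to replace both by their geodesic midpoint. This infimum determines the Brascamp–Lieb constant [25]. Thus rank two Brascamp–Lieb constants with binary exponents can be computed to relative accuracy $\varepsilon$ in time $\mathrm{poly}_\varepsilon$. Linear optimization over the associated polytopes was solved in [18].

## VII. A HARD EXAMPLE FOR DESCENT METHODS

We now show that doubly exponential scalings do occur in (1). As in [13], the construction forces a recurrence that doubles at each step.

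*Theorem 5:* For every $n\ge4$ there are $n$ observations of size $4n\times4n$, with elements in $\{0,1,2\}$, for which $L$ attains its minimum and the following hold.

(a) Every point with $L\le\min L+1$ satisfies $|\log(q_{n-1}/q_n)|\ge2^{n-3}$, and the condition number of its $\mathbf Q_1\otimes\mathbf Q_2$ is at least $\exp(2^{n-3}-3)$.

(b) The Flip-Flop method, which minimizes over $\mathbf q$, $\mathbf Q_1$ and $\mathbf Q_2$ in turn, needs at least $2^{n-4}-n\log(2n)$ updates of $\mathbf q$ to reach such a point from $(\mathbf 1,\mathbf I,\mathbf I)$.

*Proof:* Let $p=4n$. The matrices are block diagonal with a common partition. In each block, the matrices that are not listed are zero.

- For each $k=1,\dots,n-2$, there are two $2\times2$ blocks in which $\mathbf X_k=\mathbf I$, $\mathbf X_{k+1}=\mathbf E_{12}$ and $\mathbf X_{k+2}=\mathbf E_{21}$.
- There are two $1\times1$ blocks in which $\mathbf X_1=1$ and $\mathbf X_2=2$.
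- There are six $1\times1$ blocks in which a single matrix equals 1: one for $\mathbf X_1$, two for $\mathbf X_{n-1}$ and three for $\mathbf X_n$.

We first minimize $f$ over diagonal $\mathbf A,\mathbf B$. With $\mathrm{diag}\{a,1/a\}$ and $\mathrm{diag}\{b,1/b\}$, a block of the first kind contributes

$$e^{z_k}\Big(ab+\frac1{ab}\Big)+e^{z_{k+1}}\frac ab+e^{z_{k+2}}\frac ba\ \ge\ 2e^{z_k}+2e^{(z_{k+1}+z_{k+2})/2}$$

to $\sigma$, and equality is attained. If the blocks have sizes $d_j$ and minimal contributions $m_j$, optimization of their relative scales gives $\sigma=p\prod_j(m_j/d_j)^{d_j/p}$.

Each $\mathbf X_i$ has at most one nonzero element per row and column, so the gradient of $f$ at a diagonal pair is diagonal. The diagonal minimizer is therefore stationary, and by g-convexity it is globally optimal. Collecting terms gives

$$\Phi(\mathbf z)-\bar z=\log p+\frac2p\log\Big(4\cosh\frac{u_0}2\Big)+\frac4p\sum_{k=1}^{n-2}\log\Big(2\cosh\frac{u_k}2\Big), \tag{38}$$

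where

$$r_k=z_k-z_{k+1},\qquad u_0=r_1-\log4,\qquad u_k=r_k+\tfrac12r_{k+1}.$$

All the $u_k$ can vanish simultaneously, so $L$ attains its minimum.

Suppose that $L\le\min L+1$. Since $N/p=4n^2\ge64$, (36) and (38) give $\log\cosh(u_k/2)\le1/128$, and hence $|u_k|\le0.26$ for all $k$. Therefore $r_1\ge1.12$ and $|r_{k+1}|-0.52\ge2(|r_k|-0.52)$. It follows that $|r_{n-1}|\ge0.6\cdot2^{n-2}\ge2^{n-3}$.

Next, let $\lambda_i=e^{z_i}\mathrm{Tr}\{\mathbf A\mathbf X_i\mathbf B\mathbf X_i^T\}/p^2$. Minimization over $\mathbf q$ subtracts $\log\lambda_i$ from $z_i$. It decreases $L$ by $p^2\sum_i\psi(\lambda_i)$, where $\psi(\lambda)=\lambda-1-\log\lambda$. Since $|\log\lambda|\le1+\psi(\lambda)$,

$$|\log\lambda_{n-1}|+|\log\lambda_n|\le2+\frac{\text{decrease in }L}{p^2}. \tag{39}$$

At a point as in (a), the decrease is at most one. The logarithms of $\mathbf x_i^T(\mathbf Q_1\otimes\mathbf Q_2)^{-1}\mathbf x_i$ for $i=n-1$ and $i=n$ then differ by at least $2^{n-3}-2-p^{-2}$. As $\|\mathbf x_{n-1}\|_2^2=6$ and $\|\mathbf x_n\|_2^2=5$, the bound on the condition number follows.

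For (b), the initial value of $L$ is $8n\le N$, whereas (36) and (38) give $\min L\ge N-N\log(4n^2)$. The total decrease is thus at most $2p^2n\log(2n)$. By (39), after $K$ updates of $\mathbf q$ we have $|r_{n-1}|\le2K+2n\log(2n)$. Comparison with (a) proves (b). ∎

Part (a) places every near optimal point at exponential geodesic distance from the identity. Any method that starts there and takes steps of polynomial geodesic length needs exponentially many steps. This is a worst case statement. On sufficiently large Gaussian samples, Flip-Flop for the Kronecker model is known to converge quickly [26].

## VIII. DISCUSSION

We have shown that ML estimation in the hybrid robust Kronecker model is solvable in polynomial time, although its solutions can be exponentially far from the identity. The algorithm handles the scalings by ordinary convex optimization. It finds the large scale part of the matrix factors by exact linear algebra, and uses geodesic optimization only for a correction of polynomial length.

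Our polynomial bounds have high degree, and we do not propose the algorithm as a practical replacement for Flip-Flop. The guarantees concern the objective value, since a minimizer need not exist. The method also does not cover three full Kronecker factors, because it relies on the determinantal criterion of Proposition 1.

## APPENDIX

We prove two bounds on ordinary geometric programs. They are commutative cases of the diameter and weight margin bounds in [11]. Call $\gamma>0$ a *margin* for vectors $\boldsymbol\omega_j$ if the convex hull of every nonempty subset either contains the origin or is at distance at least $\gamma$ from it.

*Lemma 7:* Let $\varphi(\mathbf x)=\sum_ja_je^{\boldsymbol\omega_j^T\mathbf x}$ have nonnegative coefficients, infimum $\kappa>0$ and margin $\gamma$. For $0<\varepsilon<1$, there is an $\mathbf x$ with

$$\varphi(\mathbf x)\le(1+\varepsilon)\kappa,\qquad\|\mathbf x\|_2\le\rho=\frac1\gamma\log\frac{\varphi(\mathbf 0)}{\varepsilon\kappa}. \tag{40}$$

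*Proof:* Fix $\mathbf x$ and let $\pi_j=a_je^{\boldsymbol\omega_j^T\mathbf x}$. Maximize $\sum_j\pi_j'$ subject to $0\le\pi_j'\le\pi_j$ and $\sum_j\pi_j'\boldsymbol\omega_j=\mathbf 0$. For every $\mathbf y$, the inequality $e^u\ge1+u$ gives

$$\varphi(\mathbf y)\ge\sum_j\pi_j'\,e^{\boldsymbol\omega_j^T(\mathbf y-\mathbf x)}\ge\sum_j\pi_j'.$$

Hence $\sum_j\pi_j'\le\kappa$. By maximality, the convex hull of $\{\boldsymbol\omega_j:\pi_j'<\pi_j\}$ misses the origin. Therefore

$$\|\nabla\varphi(\mathbf x)\|_2=\Big\|\sum_j(\pi_j-\pi_j')\boldsymbol\omega_j\Big\|_2\ge\gamma\,(\varphi(\mathbf x)-\kappa). \tag{41}$$

Suppose that $\varphi-\kappa>\varepsilon\kappa$ on the closed ball of radius $\rho$. For $0<\gamma'<\gamma$, (41) shows that $\log(\varphi(\mathbf x)-\kappa)+\gamma'\|\mathbf x\|_2$ has no minimizer in the interior of the ball. Comparing a minimizer on the boundary with the origin, we find that the minimum of $\log(\varphi-\kappa)$ over the ball is at most $\log\varphi(\mathbf 0)-\gamma'\rho$. Letting $\gamma'\to\gamma$ gives a contradiction. ∎

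*Lemma 8:*

(a) Suppose that the vectors $K\boldsymbol\omega_j\in\mathbb Z^d$ have elements bounded by $H\ge1$, where $K>0$. Then $K^{-1}(2H\sqrt d)^{-d}$ is a margin for the $\boldsymbol\omega_j$.

(b) The vectors $(\mathbf e_j-\mathbf 1/p,\ \mathbf e_k-\mathbf 1/p)$, $1\le j,k\le p$, have margin $p^{-3/2}$.

*Proof:* For (a), we may take $K=1$. The nearest point of a hull that misses the origin is the projection of the origin on the affine hull of some linearly independent $\boldsymbol\omega_0,\dots,\boldsymbol\omega_k$. Its squared norm is the Gram determinant of these vectors divided by that of the differences $\boldsymbol\omega_j-\boldsymbol\omega_0$, $j\ge1$. The numerator is a positive integer. The denominator is at most $(4dH^2)^d$ by Hadamard's inequality.

For (b), if the hull misses the origin, then the corresponding pairs $(j,k)$ contain no perfect matching. By König's theorem, they are covered by at most $p-1$ rows and columns. The indicator vector of this cover has norm at most $\sqrt p$, and its inner product with each of the chosen vectors is at least $1/p$. ∎

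## REFERENCES

[1] A. Wiesel, "Geodesic convexity and covariance estimation," *IEEE Trans. Signal Process.*, vol. 60, no. 12, pp. 6182–6189, 2012.

[2] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, vol. 15, no. 1, pp. 234–251, 1987.

[3] P. Dutilleul, "The MLE algorithm for the matrix normal distribution," *J. Statist. Comput. Simul.*, vol. 64, no. 2, pp. 105–123, 1999.

[4] I. Soloveychik and D. Trushin, "Gaussian and robust Kronecker product covariance estimation: Existence and uniqueness," *J. Multivar. Anal.*, vol. 149, pp. 92–113, 2016.

[5] Y. Sun, P. Babu, and D. P. Palomar, "Robust estimation of structured covariance matrix for heavy-tailed elliptical distributions," *IEEE Trans. Signal Process.*, vol. 64, no. 14, pp. 3576–3590, 2016.

[6] L. Gurvits and A. Samorodnitsky, "A deterministic algorithm for approximating the mixed discriminant and mixed volume, and a combinatorial corollary," *Discr. Comput. Geom.*, vol. 27, no. 4, pp. 531–550, 2002.

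[7] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," in *Proc. COLT*, 2013.

[8] C. Améndola, K. Kohn, P. Reichenbach, and A. Seigal, "Invariant theory and scaling algorithms for maximum likelihood estimation," *SIAM J. Appl. Algebra Geom.*, vol. 5, no. 2, pp. 304–337, 2021.

[9] A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson, "Operator scaling: Theory and applications," *Found. Comput. Math.*, vol. 20, pp. 223–290, 2020.

[10] Z. Allen-Zhu, A. Garg, Y. Li, R. Oliveira, and A. Wigderson, "Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing," in *Proc. STOC*, 2018, pp. 172–181; arXiv:1804.01076.

[11] P. Bürgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, and A. Wigderson, "Towards a theory of non-commutative optimization: Geodesic first and second order methods for moment maps and polytopes," in *Proc. FOCS*, 2019.

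[12] H. Hirai, H. Nieuwboer, and M. Walter, "Interior-point methods on manifolds: Theory and applications," in *Proc. FOCS*, 2023.

[13] C. Franks and P. Reichenbach, "Barriers for recent methods in geodesic optimization," in *Proc. CCC*, 2021.

[14] C. Criscitiello, H. Nieuwboer, and M. Walter, "Negative curvature obstructs the existence of good barriers for interior-point methods," arXiv:2604.07319, 2026.

[15] A. Nemirovski and U. Rothblum, "On complexity of matrix scaling," *Linear Algebra Appl.*, vol. 302–303, pp. 435–460, 1999.

[16] H. Hirai, "Computing the degree of determinants via discrete convex optimization on Euclidean buildings," *SIAM J. Appl. Algebra Geom.*, vol. 3, no. 3, pp. 523–557, 2019.

[17] H. Hirai and M. Ikeda, "A cost-scaling algorithm for computing the degree of determinants," *Comput. Complexity*, vol. 31, 2022; arXiv:2008.11388.

[18] H. Hirai, Y. Iwamasa, T. Oki, and T. Soma, "Algebraic combinatorial optimization on the degree of determinants of noncommutative symbolic matrices," arXiv:2310.15502, 2023.

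[19] G. Ivanyos, M. Karpinski, Y. Qiao, and M. Santha, "Generalized Wong sequences and their applications to Edmonds' problems," *J. Comput. Syst. Sci.*, vol. 81, no. 7, pp. 1373–1386, 2015.

[20] C. Franks, T. Soma, and M. X. Goemans, "Shrunk subspaces via operator Sinkhorn iteration," in *Proc. SODA*, 2023; arXiv:2207.08311.

[21] T. Oki, "Computing valuations of the Dieudonné determinants," *J. Symbolic Comput.*, vol. 116, pp. 284–323, 2023.

[22] H. Derksen and V. Makam, "Polynomial degree bounds for matrix semi-invariants," *Adv. Math.*, vol. 310, pp. 44–63, 2017.

[23] G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam, "Constructive non-commutative rank computation is in deterministic polynomial time," *Comput. Complexity*, vol. 27, pp. 561–593, 2018.

[24] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer, 1988.

[25] A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson, "Algorithmic and optimization aspects of Brascamp–Lieb inequalities, via operator scaling," *Geom. Funct. Anal.*, vol. 28, pp. 100–145, 2018.

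[26] C. Franks, R. Oliveira, A. Ramachandran, and M. Walter, "Near optimal sample complexity for matrix and tensor normal models via geodesic convexity," arXiv:2110.07583, 2021.
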